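# What Lossy Message Passing Can Compute: A Weisfeiler–Leman Theorem for Noisy GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

The lossy Weisfeiler–Leman (WL) test deletes messages at random. It underlies Message Passing Complexity (MPC), a measure of task difficulty that has so far been supported mainly by experiments. We prove that the test describes the power of noisy message passing networks, in both directions.

First, suppose that each message of a network passes through a channel that keeps at most a fraction $p$ of the information, where $p$ is the survival probability in the test. Then every bounded output is reproduced on every graph, with the same mean and no larger variance, by a function of one run of the test. The run must record which surviving messages share a sender. Width, weights and aggregation are arbitrary. Averaging messages of norm at most one under standard Gaussian noise is covered with exactly the original survival probabilities.

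Second, these Gaussian networks, given private randomness and node degrees, nearly attain the test. Fix a finite feature set and a degree bound, and exclude isolated nodes. If the test explains variance $e^{-m}$ of a centered label in $[-1,1]$, the best Gaussian network explains $e^{-D}$, where $m\le D\le O((m+2)\log(m+2))$ at every depth and graph size. Neither end can be improved asymptotically. We also obtain a single over-squashing inequality for interactions of all orders, whose weights are exactly $e^{\mathrm{MPC}}$.

## 1 Introduction

Much of the theory of Graph Neural Networks rests on one theorem. Morris et al. [2] and Xu et al. [3] showed that the output of every Message Passing Neural Network (MPNN) is a function of the WL color, and that some MPNN recovers this color. A question about all widths and all weights thereby becomes a question about one combinatorial procedure.

That theorem assumes perfect communication. Kemper, Wollschläger and Günnemann [1] proposed a lossy test, in which a message to a node of degree $d$ survives with probability $1/(d+1)$. Their complexity measure, MPC, is the negative logarithm of the probability that the surviving messages settle the task. It follows empirical performance closely on several tasks. However, an MPNN does not discard most of its messages. It mixes all of them, and it may encode them cleverly. It is therefore unclear which networks, if any, the lossy test describes.

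We answer this question with a counterpart of the WL theorem. Our contributions are:

- **Domination.** The lossy test, with shared senders recorded, is at least as powerful as every MPNN whose channels lose as much information as its deletions do. The comparison is exact and holds on each input. It includes mean aggregation under Gaussian noise (§4.1).
- **A converse.** For finitely many features and degrees, Gaussian networks match the test on every task, up to a logarithmic factor in the exponent. At the original survival probabilities and on bounded-degree graphs without isolated nodes, the constant does not depend on depth. The logarithm is necessary (§4.2).
- **Guarantees from MPC.** For independent features, MPC bounds interactions of every order in these networks. For propagation it determines the best Gaussian performance up to a factor of two in the exponent and a term linear in depth (§5).

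All proofs are in the appendix.

## 2 Background

**Notation.** An input $(G,v)$ is a finite simple undirected graph with a target node $v$ and features $X_u$ from a countable set. We write $N(w)$ for the neighbors of $w$, $N[w]=N(w)\cup\{w\}$ and $d_w=|N(w)|$. The influence matrix has entries $I_{wu}=1/(d_w+1)$ for $u\in N[w]$, and zero otherwise. The depth is $L\ge1$, and logarithms are natural. Architectures that add virtual nodes or rewire edges are treated, as in [1], by applying our results to the transformed graph.

**The lossy WL test.** For $1\le l\le L$ and $u\in N[w]$, there is a message from $(u,l-1)$ to $(w,l)$. At *rate* $\lambda>0$, these messages survive independently with probability
$$p_w=\min\{1,\ \lambda/(d_w+1)\}.$$
The color of $(w,0)$ is $X_w$. The color of $(w,l)$ is an injective hash of its self-message and the multiset of its other messages. A surviving message carries its sender's color, and a lost one carries $\bot$. The test of [1] has rate $1$. For a task $f$ on a family of inputs,
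$$\mathrm{MPC}(f;G,v)=-\log\mathbb P\big[\text{the color of }(v,L)\text{ determines }f\text{ within the family}\big].$$

**Links.** A *link* $W$ is a Markov kernel that turns a state $h$ into a received signal $r$. Its *contraction coefficient* $\eta(W)$ is the least $p$ such that
$$\operatorname{Var}\mathbb E[g(r)\mid h]\le p\operatorname{Var}g(r)\tag{1}$$
for all random states $h$ and all bounded $g$. Equivalently, $r$ keeps at most a fraction $p$ of the mutual information that $h$ has about any variable [9]. We only use (1). A link that delivers $h$ with probability $p$, and $\bot$ otherwise, has $\eta\le p$.

Throughout, spaces are standard Borel, functions are measurable, and each link has densities with respect to some $\sigma$-finite measure.

## 3 What the Lossy Test Must Account For

Two examples show how the test has to be read before it can bound networks.

**Networks need not be certain.** Let $L=1$, and ask the center of a star for the majority of $d$ independent uniform signs on its leaves, with $d$ odd. Certainty requires $k=(d+1)/2$ surviving messages, which has probability at most $1/k!$. Thus $\mathrm{MPC}=\Omega(d\log d)$. Yet the average of the signs, observed under standard Gaussian noise, has correlation $\Omega(1/d)$ with the answer.

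We therefore measure statistical performance. Let a label $f\in[-1,1]$ be jointly distributed with the input. For an observation $Y$, put
$$V(Y)=\mathbb E\big[\mathbb E[f\mid Y]^2\big]=\sup_g\frac{(\mathbb E[f\,g(Y)])^2}{\mathbb E[g(Y)^2]}.\tag{2}$$
This is the largest reduction in squared error over predicting zero. For centered $f$, it is the explained variance.

**Networks can use randomness as names.** With constant features and $L=2$, the lossy color has the same law on a 4-cycle and on a 5-cycle. A network that sends random tags can nevertheless notice that the two neighbors of $v$ have two common neighbors. The test must be allowed the same observation.

**Definition 1 (Trace).** Keep the pairs $(u,l)$ from which $(v,L)$ can be reached along surviving messages, together with all surviving messages entering them. Mark the self-messages. Label $(u,l)$ by $d_u$ if $l\ge1$, and by $X_u$ if $l=0$. The *trace* $T$ is this rooted, layered graph up to isomorphism, and $|T|$ is its number of edges.

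The trace is what the test computes if each hash includes a fresh random tag. It determines the lossy color, and when it is a tree it is just the tree encoded by that color. It contains no node identities.

## 4 A WL Theorem for Lossy Message Passing

### 4.1 Weisfeiler & Leman Bound Every Lossy Network

**Definition 2 (Lossy MPNN).** A lossy MPNN of rate $\lambda$ starts from $h_u^0=\mathrm{upd}^0(X_u,\omega_u^0)$ and computes
$$r^l_{uw}\sim W(\,\cdot\mid h_u^{l-1}),\qquad h_w^l=\mathrm{upd}^l\big(r^l_{ww},\ \{\!\{r^l_{uw}:u\in N(w)\}\!\},\ \omega_w^l\big).$$
The $\omega_w^l$ are i.i.d. private coins, and the signals of a layer are drawn independently given the states. The link $W$ may depend on $l$, on $d_w$, and on whether $u=w$. It must satisfy $\eta(W)\le p_w$. An *output* $M$ is a bounded real function of $h_v^L$.

The message function is part of the link, and the aggregation is part of the update. Sums, maxima and attention over the received signals are all allowed. The main example is an ordinary MPNN with a finite signal-to-noise ratio (SNR).

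**Definition 3 (Gaussian MPNN).** A Gaussian MPNN of SNR $\lambda$ has message functions with values in the Euclidean unit ball of $\mathbb R^k$, for any width $k$. It starts as above and computes
$$y_w^l=\sum_{u\in N[w]}I_{wu}\,\mathrm{msg}^l_{\mathbf 1[u\ne w]}(h_u^{l-1})+\lambda^{-1/2}\xi_w^l,\qquad h_w^l=\mathrm{upd}^l(d_w,y_w^l,\omega_w^l),$$
where the $\xi_w^l$ are independent standard Gaussian vectors.

Here no message is deleted, and the noise does not depend on the degree. The survival probabilities of [1] appear nonetheless.

**Lemma 4.** *Every Gaussian MPNN of SNR $\lambda$ can be written as a lossy MPNN of rate $\lambda$.*

**Theorem 5 (Domination).** *Let $M$ be an output of a lossy MPNN of rate $\lambda$. There is a single function $\psi$ of the rate-$\lambda$ trace such that, on every input $(G,v)$,*
$$\mathbb E\,\psi(T)=\mathbb E\,M\qquad\text{and}\qquad\operatorname{Var}\psi(T)\le\operatorname{Var}M.$$

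In particular, $\psi(T)$ has no larger mean squared error than $M$, for every target and on every input. At rate $1$, the network uses its entire receptive field, while the trace has at most $L$ edges in expectation.

Define the *trace complexity* of a label by $m_\lambda=-\log V(T)$.

**Corollary 6.** *For every label and input distribution, the supremum of $V(h_v^L)$ over lossy MPNNs of rate $\lambda$ equals $e^{-m_\lambda}$. Moreover, $h_v^L$ never has more mutual information with the label than $T$ has.*

For a task with values $\pm1$, we have $\mathbb E[f\mid T]=f$ whenever the color determines $f$. Hence $m_1\le-\log\mathbb E\,e^{-\mathrm{MPC}}\le\mathbb E\,\mathrm{MPC}$. Equality holds for the parity of independent uniform signs on distinctly marked nodes of a fixed graph. For these tasks, $e^{-\mathrm{MPC}}$ is exactly the best explained variance of a lossy MPNN of rate $1$.

The proof of Theorem 5 permits any positive survival probabilities that depend on the layer, the receiver's degree and the self-mark. Noiseless residual connections are therefore covered by letting self-messages always survive.

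### 4.2 Gaussian Networks Nearly Attain the Test

A surviving message of the test may be arbitrarily long, whereas a Gaussian aggregate of constant SNR carries only a constant amount of information. Even so, Gaussian networks can reproduce every bounded statistic of the test, at a cost in scale.

For $q\ge2$, call a family of inputs a *$q$-family* if at most $q$ distinct features and at most $q$ distinct degrees occur in it. The degrees themselves may be arbitrarily large.

**Theorem 7 (Simulation).** *For each $\lambda>0$ there is a constant $C$ with the following property. Fix a $q$-family, a depth $L$, an integer $s\ge1$, and a function $\psi$ of the rate-$\lambda$ trace with $|\psi|\le1$. There is a distribution over finitely many Gaussian MPNNs of depth $L$, SNR $\lambda$ and width at most $Cs$, with outputs $|M|\le(qs)^{Cs}$, such that on every input of the family*
$$|\mathbb E\,M-\mathbb E\,\psi(T)|\le\mathbb P[|T|>s]+2e^{-s}.$$

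**Lemma 8 (Size of the trace).** *The bound $\mathbb P[|T|>s]\le e^{1-s/\tau}$ holds for all $s\ge0$, with a number $\tau\ge1$ as follows.*

1. *If $\lambda=1$ and all degrees lie in $\{1,\dots,\Delta\}$, then $\tau$ depends only on $\Delta$.*
2. *If $\lambda<1$, then $\tau$ depends only on $\lambda$.*
3. *If $\lambda=1$, then $\tau=4L^2$ suffices.*
4. *In all cases, $\tau$ can be chosen to depend only on $\lambda$ and $L$.*

Define the *difficulty* of a label by $D_\lambda=-\log\sup V(h_v^L)$, where the supremum is over all Gaussian MPNNs of depth $L$ and SNR $\lambda$.

**Theorem 9 (Equivalence).** *For every label and every input distribution on a $q$-family,*
$$m_\lambda\ \le\ D_\lambda\ \le\ C\,s\log(qs),\qquad s=\lceil\tau(m_\lambda+3)\rceil,$$
*where $\tau$ is given by Lemma 8 and $C$ depends only on $\lambda$. The lower bound needs no assumption on features or degrees. In particular, for a fixed finite feature set and degrees in $\{1,\dots,\Delta\}$,*
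$$m_1\le D_1\le O\big((m_1+2)\log(m_1+2)\big),$$
*uniformly over tasks, distributions, graph sizes and depths.*

**Theorem 10 (Sharpness).**

1. *The rate cannot be lowered: for all $0<\lambda'<\lambda$, some label has $D_\lambda<m_{\lambda'}$.*
2. *The lower bound is asymptotically attained: at depth one, the parity of the $d$ leaves of a star has $D_1=(1+o(1))\,m_1$ as $d\to\infty$.*
3. *The logarithm is necessary: for $K=2^k\to\infty$, there are tasks with two features and degrees in $\{2,3\}$ for which $m_1=O(K)$ and $D_1=\Omega(K\log K)$.*

Thus the probabilities $I_{wu}$ chosen in [1] are the smallest constant multiple of the influence matrix that bounds Gaussian networks of unit SNR.

## 5 MPC as a Guarantee for Networks

We now return to the original MPC and to the three tasks studied in [1]. The test and the lossy MPNNs in this section have rate $1$.

**Interactions of every order.** Fix a graph and a target, and let $R$ be the set of nodes $u$ for which $(u,0)$ belongs to the trace. For a set of nodes $S$, put $\mathrm{MPC}(S)=-\log\mathbb P[S\subseteq R]$. This is the MPC of reporting bits stored at distinctly marked nodes of $S$.

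For independent features, every square-integrable function has an orthogonal Efron–Stein decomposition $F=\sum_SF_S$. The component $F_S$ is the joint interaction of the nodes in $S$.

**Theorem 11 (Over-squashing at all orders).** *Let $M$ be an output of a lossy MPNN on a fixed graph with independent features, and let $F=\mathbb E[M\mid X]$. Then*
$$\sum_S e^{\mathrm{MPC}(S)}\,\mathbb E[F_S^2]\le\mathbb E[M^2].$$
*Sets with infinite MPC have $F_S=0$ and are omitted.*

All interactions share one budget, and $e^{\mathrm{MPC}(S)}$ is the price of each. More width does not enlarge the budget. In the other direction, low MPC yields accurate prediction at a higher SNR.

**Corollary 12.** *Let a task with values $\pm1$ have MPC at most $\mu$ on every input of a $q$-family. Put $s=\lceil\tau(\mu+3)\rceil$, with $\tau$ from Lemma 8 at rate $1$. For every input distribution, some Gaussian MPNN of the same depth and SNR at most $(qs)^{Cs}$ has accuracy at least $0.99$. Here $C$ is an absolute constant.*

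**Retaining and propagating information.** Fix a graph. Give a source $u$ a uniform sign as its feature, give all other nodes the feature $0$, and let $f=X_u$. Retention is the case $u=v$.

**Proposition 13.** *For this task, on every graph and at every depth,*
$$\mathrm{MPC}=m_1\le D_1\le2\,\mathrm{MPC}+\tfrac32L.$$

By Lemma 8, retention has $D_1=\Omega(L)$ on bounded-degree graphs without isolated nodes, whatever the update functions. The same lemma shows that propagation between opposite nodes of an $n$-cycle has $D_1=\Omega(n)$ at every depth. With a virtual node and $L=2$, we have $\mathrm{MPC}\le\log(4n+4)$, so $D_1=O(\log n)$. The predicted benefit of virtual nodes is therefore a separation between the best Gaussian networks of the two architectures.

**Topological feature extraction.** The graph itself may also be the unknown.

**Proposition 14.** *Let $G_+$ and $G_-$ be $r$-regular, with the same constant features. Suppose the radius-$L$ ball around the target is a tree in $G_-$, and contains exactly one cycle, of length $k$, in $G_+$. If $f$ is a uniform sign and the input is $G_f$, every lossy MPNN has*
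$$V(h_v^L)\le\Big(\frac{2L}{r+1}\Big)^k.$$

For $r\gg L$, this gives the scaling $k\log r$ that MPC suggests for rings.

## 6 Limitations & Future Work

Our results concern the best performance available under noise. They do not say that training finds it. The bounds on network power lose their force once $\lambda$ exceeds all neighborhood sizes, as it does for ordinary floating-point noise. They therefore do not, by themselves, explain the training curves in [1].

The converse uses private randomness, known degrees and a finite feature set. Above rate $1$, its constant depends on depth. Attention that selects among noiseless states before any loss occurs is outside Definition 2. Finally, Theorem 10(3) arises because the test ignores message length. A test that also charges for length might remove the logarithm.

## 7 Related Work

**Expressivity.** The lossy test and MPC are due to Kemper et al. [1], and the form of our result follows [2, 3]. Böker et al. [13] prove a topological equivalence between noiseless MPNNs, metric versions of WL and tree densities. Papp et al. [14] and Nerem et al. [15] study the power gained from dropout and from random features. We study how much of a given task survives a given level of noise.

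**Over-squashing.** Following Alon and Yahav [4], Di Giovanni et al. bounded first and second derivatives of smooth, noiseless MPNNs in terms of weight norms [5, 6]. Theorem 11 is a counterpart for noisy networks that covers all orders and needs no smoothness. Banerjee et al. [7] proposed noisy circuits as a model of over-squashing, using the Evans–Schulman bound for one input and bounded fan-in. Normalized messages with Gaussian noise on the aggregate also occur in private GNNs [12].

**Information percolation.** The closest mathematical work is by Evans and Schulman [8] and Polyanskiy and Wu [9, 10]; see also [11]. Theorem 5 of [9] bounds the contraction coefficient of a layered network by the probability that its input is connected to its output. Together with Lemma 4, this already gives the lower bound in Proposition 13. It does not capture tasks that need many inputs jointly. For the parity of $d$ neighbors, applying it to one neighbor gives order $1/d$, while the truth is $d^{-(1+o(1))d}$.

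Polyanskiy and Wu also compare one channel, or one layer of channels, with erasures [9, Prop. 15; 10, Thm. 3]. We borrow that comparison and the idea of peeling a network from its output. To our knowledge, the input-by-input comparison for deep anonymous networks, its converse, and their sharpness are new.

**Tools.** We use the Chapman–Robbins inequality [16], the passage from $\chi^2$ comparison to mutual information [17], color coding [18], random signs as in subgraph sketches [19], and the discrepancy of the inner product [20]. The proof of Theorem 11 resembles the revealment argument of Schramm and Steif [21].

## 8 Conclusion

Among all ways of losing a prescribed fraction of the information in each message, random deletion leaves a network the most power. Plain averaging under Gaussian noise comes within a logarithmic factor in the exponent, under the assumptions of Theorem 9. For these networks, architectures can thus be compared by analyzing the lossy WL test, without reference to width or weights.

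---

# Appendix: Proofs

## A Domination

### A.1 Replacing one link

**Lemma 15.** *Let $\eta(W)\le p$ with $0<p\le1$, and let $g$ be a bounded function of the signal. There is a bounded function $\hat g$, defined on the states and on $\bot$, with the following property. For every state $h$, if $r\sim W(\cdot\mid h)$, and $e$ equals $h$ with probability $p$ and $\bot$ otherwise, then*
$$\mathbb E\,\hat g(e)=\mathbb E\,g(r),\qquad\mathbb E\,\hat g(e)^2\le\mathbb E\,g(r)^2.$$
*If $g$ is bounded and jointly measurable in further parameters, so is $\hat g$.*

*Proof.* Let $a(h)$ and $\sigma(h)$ be the mean and standard deviation of $g(r)$ given $h$. For $p=1$, take $\hat g(h)=a(h)$ and $\hat g(\bot)=0$. Otherwise put $\rho=\sqrt{p/(1-p)}$.

Apply (1) to a state that equals $h$ with probability $\beta\in(0,1)$ and $h'$ otherwise. After rearranging,
$$(a(h)-a(h'))^2\le\rho^2\Big(\frac{\sigma(h)^2}{1-\beta}+\frac{\sigma(h')^2}{\beta}\Big).$$
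The infimum over $\beta$ gives $|a(h)-a(h')|\le\rho(\sigma(h)+\sigma(h'))$. Therefore
$$c=\sup_h\big(a(h)-\rho\sigma(h)\big)$$
satisfies $|a(h)-c|\le\rho\sigma(h)$ for every $h$. Set
$$\hat g(\bot)=c,\qquad\hat g(h)=c+\frac{a(h)-c}{p}.$$
Then $\hat g(e)$ has mean $a(h)$ and variance $(a(h)-c)^2/\rho^2\le\sigma(h)^2$.

Since the link has densities, its laws $W(\cdot\mid h)$ have a countable subset that is dense in total variation. Both $a$ and $\sigma$ are continuous in this metric. The supremum may thus be taken over a countable set that does not depend on $g$, which proves measurability. Finally, $|c|\le(1+\rho)\sup|g|$. ∎

### A.2 Proof of Theorem 5

Run the network and the test independently on the same input. At each $(w,l)$ with $l\ge1$, give the self-message port $0$. Give the other incoming messages the ports $1,\dots,d_w$ in an independent, uniformly random order.

Let $T_l$ be the part of the trace in layers $l,\dots,L$, with its ports. Let $A_l$ be its nodes in layer $l$, ordered by their lexicographically first port sequences from the root. This order does not use node identities.

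By downward induction on $l$, we construct functions $\Psi_l$ that do not depend on the input, such that
$$Y_l=\Psi_l\big(T_l;(h_u^l)_{u\in A_l}\big)\quad\text{satisfies}\quad\mathbb EY_l=\mathbb EM,\quad\mathbb EY_l^2\le\mathbb EM^2.$$
For each value $t$ of $T_l$, the function $\Psi_l(t;\cdot)$ will be bounded. We start with $Y_L=M$.

Suppose that $\Psi_l$ is given and $l\ge1$. List the messages entering $A_l$, lost or not, by receiver and port. Let $r_1,\dots,r_N$ be their signals. The value of $T_l$ determines $N$, the link of each signal and its survival probability.

Substitute the update rule into $Y_l$ and average over the private coins of layer $l$. This preserves the mean and does not increase the second moment. The result is $g(r_1,\dots,r_N)$, for a bounded function $g$ determined by $T_l$.

Now condition on all ports, on the survival of all messages entering layers above $l$, and on all states in layer $l-1$. Let $e_i$ be the state of the sender of the $i$th message if this message survives, and $\bot$ otherwise. The variables $r_1,\dots,r_N,e_1,\dots,e_N$ are conditionally independent. This remains true when several messages have the same sender, because the sender's state is fixed.

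Apply Lemma 15 to the arguments of $g$ one at a time, treating the other arguments as parameters. Each step replaces $r_i$ by $e_i$, preserves the conditional mean, and does not increase the conditional second moment. We obtain $\hat g(e_1,\dots,e_N)$, where $\hat g$ is determined by $T_l$. The list $(e_i)$ is determined by $T_{l-1}$ and the states on $A_{l-1}$. This defines $\Psi_{l-1}$.

At $l=0$, average over the initial coins. This leaves a function of the trace with ports. Given $T$, the ports of the surviving non-self messages at a node of degree $d$ form a uniform injection into $\{1,\dots,d\}$, independently across nodes. This law does not depend on the input. Averaging over it gives $\psi(T)$, and Jensen's inequality completes the proof. ∎

### A.3 Proof of Lemma 4

Put $\alpha=\lambda/(d_w+1)$ and use the link $h\mapsto\mathrm{msg}(h)+\alpha^{-1/2}\xi$. The average of the $d_w+1$ received signals has noise variance $1/\lambda$ per coordinate, so it has the law of $y_w^l$. The number of signals reveals $d_w$.

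It remains to bound $\eta$. Let $P_h$ be the law of the signal, and let $Q$ be its law for a zero message. Then
$$\chi^2(Q\|P_h)=e^{\alpha\|\mathrm{msg}(h)\|^2}-1\le e^\alpha-1.$$
With $a$ and $\sigma$ as in Lemma 15, Cauchy–Schwarz gives $(a(h)-\mathbb E_Qg)^2\le(e^\alpha-1)\sigma(h)^2$. For random $h$, it follows that $\operatorname{Var}a(h)\le(e^\alpha-1)\,\mathbb E\sigma(h)^2$. Since $\operatorname{Var}g(r)=\operatorname{Var}a(h)+\mathbb E\sigma(h)^2$, we get $\eta\le1-e^{-\alpha}\le p_w$. ∎

### A.4 Proof of Corollary 6

Apply Theorem 5 to $M=\mathbb E[f\mid h_v^L]$. By (2),
$$V(h_v^L)=\mathbb E[fM]=\mathbb E[f\psi(T)]\le\sqrt{V(T)\,\mathbb E\psi(T)^2}\le\sqrt{V(T)\,V(h_v^L)}.$$
Hence $V(h_v^L)\le V(T)$.

For the reverse inequality, use deletion links. Let each state record everything received (in layer $0$, the feature) and a fresh uniform tag from $\{1,\dots,J\}$. When the tags within the trace are distinct, the final state determines the trace. This has probability tending to one as $J\to\infty$. Apply the bounded function $\mathbb E[f\mid T=\cdot\,]$ to the decoded trace and use (2).

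For mutual information, recall that $1+\chi^2(P\|Q)=\sup_g(2\mathbb E_Pg-\mathbb E_Qg^2)$. By Theorem 5, any two input distributions therefore induce laws of $h_v^L$ whose $\chi^2$-divergence is at most that between their trace laws. The identity
$$\mathrm{KL}(P\|Q)=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tQ\big)\,\frac{dt}{t}$$
transfers this comparison to KL divergence. Compare the input law given $f$ with the unconditional input law, and average over $f$. ∎

## B Simulation

A *pattern* $F$ is a finite layered graph of the same form as a trace. It has a single root in layer $L$, and every node has a directed path to the root. Edges join consecutive layers and may be marked. Nodes carry degrees from the family, or features in layer $0$. Let $F_l$ be its nodes in layer $l$, and let $|F|$ be its number of edges.

An *embedding* $\phi$ maps the nodes of $F$ to nodes of $G$. It sends the root to $v$, respects labels, and is injective on each layer. The ends of a marked edge have equal images, and the ends of an unmarked edge have adjacent images. Define
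$$t(F)=\sum_\phi\ \prod_{(x\to x')\in F}I_{\phi(x'),\phi(x)}.$$
We first expand trace statistics in these quantities, and then compute each of them with a network.

### B.1 Expanding a trace statistic

**Lemma 16.** *Let $\Lambda=\max\{1,\lambda\}$, $j=\lceil20\Lambda s\rceil$ and $n=s+j$. For $|\psi|\le1$ there are coefficients $|a_F|\le(2\Lambda)^n$, independent of the input, such that*
$$\Big|\mathbb E\psi(T)-\sum_{|F|\le n}a_F\,t(F)\Big|\le\mathbb P[|T|>s]+e^{-s}.$$

*Proof.* Call a set $S$ of messages *rooted* if each of its messages lies on a path within $S$ that ends at $(v,L)$. A rooted set defines a pattern; the empty set gives the root alone. Extend $\psi$ by zero to patterns that are not traces.

Let $p(S)$ be the probability that all of $S$ survives. Let $\partial S$ consist of the messages outside $S$ that enter a node of $S$, and let $N_S$ count the survivors in $\partial S$. The trace has edge set $S$ exactly when $S$ survives and $N_S=0$. Thus
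$$\mathbb E\big[\psi(T)\mathbf 1[|T|\le s]\big]=\sum_{S\text{ rooted},\,|S|\le s}\psi(S)\,p(S)\,\mathbb P[N_S=0].\tag{3}$$

We first claim that
$$\sum_{S\text{ rooted},\,|S|\le s}p(S)\le2(4\Lambda)^s.\tag{4}$$
Compare with rate $1/2$, and write $p'$ for the corresponding probabilities. At that rate, all messages entering a given node are lost with probability at least $1/2$. A rooted set has at most $|S|+1$ nodes, so it is the edge set of the trace with probability at least $p'(S)2^{-|S|-1}$. These events are disjoint, and $p(S)\le(2\Lambda)^{|S|}p'(S)$. This proves (4).

Next, Bonferroni's inequality gives
$$\Big|\mathbf 1[N_S=0]-\sum_{i<j}(-1)^i\binom{N_S}{i}\Big|\le\binom{N_S}{j}.$$
The variable $N_S$ is a sum of independent indicators, with mean at most $\lambda(s+1)\le2\Lambda s$. Hence
$$\mathbb E\binom{N_S}{j}\le\frac{(2\Lambda s)^j}{j!}\le(e/10)^j\le e^{-j}.$$
By (4), substituting the truncated sum into (3) costs at most $2(4\Lambda)^se^{-20\Lambda s}\le e^{-s}$.

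After the substitution, (3) becomes
$$\sum_S\ \sum_{S'\subseteq\partial S,\ |S'|<j}(-1)^{|S'|}\psi(S)\,p(S\cup S').$$
Each $U=S\cup S'$ is rooted and has at most $n$ edges. Grouping by $U$ gives $\sum_Ub(U)p(U)$, where $|b(U)|\le2^n$ and $b(U)$ depends only on the pattern of $U$. Finally, since $p_w=I_{wu}\min\{\lambda,d_w+1\}$,
$$\sum_{U\cong F}p(U)=\frac{t(F)}{|\mathrm{Aut}(F)|}\prod_{(x\to x')\in F}\min\{\lambda,d_{x'}+1\}.$$
The factor multiplying $t(F)$ depends only on $F$ and is at most $\Lambda^n$. ∎

### B.2 A network for one pattern

**Lemma 17.** *Let $n\ge1$, $|F|\le n$, $B\ge1$ and $\delta=\lambda^{-1/2}e^{-\lambda(B-1)^2/2}$. There are a number $\kappa_F\ge(Bn^{3/2})^{-n}$ and a Gaussian MPNN of SNR $\lambda$ and width $n$, with output $|M_F|\le1$, such that on every input*
$$|\mathbb EM_F-\kappa_F\,t(F)|\le n\delta.$$

*Proof.* Assign one coordinate to each edge of $F$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

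*Construction.* If $F_l$ is empty, all nodes send zero from layer $l$. Otherwise each node $u$ chooses a uniform *role* $x\in F_l$ and computes the *value*
$$z_u^l=\mathbf 1[(u,l)\text{ has the label of }x]\prod_{e\text{ entering }x}\operatorname{clip}(y^l_{u,e}/B).$$
If $l<L$, it also draws a sign $\epsilon_e$ for each edge leaving $x$, uniformly subject to the product of these signs being $1$.

In the coordinate of one designated edge $e$ leaving $x$, it sends $\epsilon_ez_u^l/\sqrt n$. For every other edge $e$ leaving $x$, it sends $\epsilon_e/\sqrt n$. All remaining coordinates are zero. The self-message keeps only the marked coordinates, and the message to neighbors keeps only the unmarked ones. Both have norm at most one. The output is $M_F=z_v^L$.

*Analysis.* Put $n_l=|F_l|$, with $0^0=1$, and let $k_l$ count the edges entering $F_l$. For an injection $\phi$ of $F_l$ into the nodes of $G$, let $\chi_l(\phi)$ indicate that labels match, and define
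$$Q_l(\phi)=\mathbb E\prod_{x\in F_l}z^l_{\phi(x)}\,\mathbf 1[(\phi(x),l)\text{ has role }x].$$
Then $Q_0(\phi)=n_0^{-n_0}\chi_0(\phi)$. Also $Q_L=\mathbb EM_F$ when the root is mapped to $v$.

For $|z|\le1$ and a standard Gaussian $\xi$,
$$\Big|\mathbb E\operatorname{clip}\Big(\frac{z+\lambda^{-1/2}\xi}{B}\Big)-\frac zB\Big|\le\mathbb E\big(\lambda^{-1/2}|\xi|-B+1\big)_+\le\delta.$$
Condition on layer $l-1$. The prescribed roles in layer $l$ occur with probability $n_l^{-n_l}$. The $k_l$ clipped factors in $Q_l$ use independent noise variables. We may therefore replace each by its noiseless aggregate divided by $B$. All factors lie in $[-1,1]$, so the total error is at most $k_l\delta$.

Expand the product of the aggregates. Each term chooses a sender $u_e$ for every edge $e$ entering $F_l$. It vanishes unless $u_e$ respects the mark of $e$ and has the tail of $e$ as its role.

Now average over the signs. The product over a nonempty proper subset of one node's signs has mean zero. A term therefore contributes only if all edges with the same tail choose the same sender. These senders define a map $\phi'$ on $F_{l-1}$. It is injective because each node has only one role, and each value $z^{l-1}_{\phi'(x)}$ appears exactly once. Consequently,
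$$\Big|Q_l(\phi)-n_l^{-n_l}(B\sqrt n)^{-k_l}\chi_l(\phi)\sum_{\phi'}w(\phi,\phi')\,Q_{l-1}(\phi')\Big|\le k_l\delta.$$
Here $w(\phi,\phi')$ is the product of the influence entries along the edges from $F_{l-1}$ to $F_l$ if their marks are respected, and zero otherwise.

Every node of $F_{l-1}$ has an outgoing edge, and $I$ is row-stochastic, so $\sum_{\phi'}w(\phi,\phi')\le1$. The errors of the layers therefore add up to at most $n\delta$. Without errors, the recursion yields $\kappa_Ft(F)$ with
$$\kappa_F=(B\sqrt n)^{-|F|}\prod_ln_l^{-n_l}.$$
Since $n_L=1$ and $\sum_{l<L}n_l\le n$, we have $\kappa_F\ge(Bn^{3/2})^{-n}$. ∎

### B.3 Proof of Theorem 7

Take $n\le22\Lambda s$ and the coefficients $a_F$ from Lemma 16. A pattern with at most $n$ edges has at most $n+1$ nodes, and its edges determine its layers. The number of such patterns is therefore at most
$$(n+1)\,q^{n+1}\big(2(n+1)^2+1\big)^n=(qn)^{O(n)},$$
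regardless of $L$.

Apply Lemma 17 with $B=\beta qn$, and put $A=\sum_F|a_F|/\kappa_F$. If $A=0$, output zero. Otherwise choose $F$ with probability $|a_F|/(\kappa_FA)$ and output $M=A\operatorname{sign}(a_F)M_F$. Then $|M|\le A$ and
$$\Big|\mathbb EM-\sum_Fa_Ft(F)\Big|\le An\delta.$$
We have $\log A\le O_\lambda(n\log(\beta qn))$, while $\log(1/\delta)=\frac\lambda2(\beta qn-1)^2+\frac12\log\lambda$. A sufficiently large $\beta$, depending only on $\lambda$, thus gives $An\delta\le e^{-s}$. For this $\beta$ we have $A\le(qs)^{Cs}$. Lemma 16 completes the proof. ∎

## C Equivalence

### C.1 Proof of Lemma 8

Let $E_l$ count the trace edges entering layer $l$, and let $A_l$ be the trace nodes in that layer. Then $|A_{l-1}|\le E_l$. Given the survival of messages entering higher layers, $E_l$ is a sum of independent indicators with mean at most $\lambda|A_l|$.

For $\theta>0$, define $b_0=0$ and $b_l=\lambda(e^{\theta+b_{l-1}}-1)$. By induction on $l$, the conditional mean of $e^{\theta(E_1+\dots+E_l)}$ is at most $e^{b_l|A_l|}$. Hence $\mathbb P[|T|>s]\le e^{b_L-\theta s}$, and it suffices to ensure $b_L\le1$.

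- For part 4, note that $b_L\to0$ as $\theta\to0$.
- For part 2, choose $z\in(0,1]$ with $\theta:=z-\lambda(e^z-1)>0$. By induction, $b_l\le z-\theta$ for all $l$.
- For part 3, take $\theta=1/(4L^2)$. If $l\le L$ and $b_{l-1}\le2(l-1)\theta$, then $z=\theta+b_{l-1}\le1/(2L)$. Thus $b_l\le z+z^2\le2l\theta$, and so $b_L\le1/2$.

For part 1, continue the process below layer $0$ indefinitely, which can only enlarge the trace. The expected number of surviving two-step paths into $(w,l)$ is one. For a neighbor $u$ of $w$, the paths $w\to w\to w$ and $w\to u\to w$ have the same start. Both survive with probability at least $c=(\Delta+1)^{-4}$. The expected number of distinct starts is therefore at most $1-c$.

Explore the trace with a queue, beginning at the root and descending two layers at a time. To process a node, reveal its incoming messages. Then reveal the incoming messages of its surviving senders, unless this was done earlier. Add the newly found nodes two layers down to the queue.

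Each step finds at most $K=2(\Delta+1)^2$ edges. The number of nodes it adds is at most $K$ and has conditional mean at most $1-c$. If more than $k$ nodes are processed, the first $k$ steps must have added at least $k$ nodes. By Azuma's inequality, this has probability at most $e^{-c^2k/(2K^2)}$. Taking $k=\lfloor s/K\rfloor$ proves the claim with $\tau=2K^3/c^2$. ∎

### C.2 Proof of Theorem 9

The lower bound follows from Lemma 4 and Corollary 6.

For the upper bound, assume $m=m_\lambda<\infty$, and apply Theorem 7 to $\psi(T)=\mathbb E[f\mid T]$. By Lemma 8, the error is at most $e^{-m-2}+2e^{-m-3}\le e^{-m}/2$. Since $\mathbb E[f\psi(T)]=e^{-m}$, one of the networks satisfies $\mathbb E[fM]\ge e^{-m}/2$. By (2),
$$D_\lambda\le2m+\log4+2Cs\log(qs).$$
As $m\le s$, enlarging $C$ finishes the proof. ∎

## D Sharpness: Proof of Theorem 10

**Part 1.** Take $L=1$ and a star with $d$ leaves, where $d+1>\lambda$. Let $f$ be a uniform sign. Given $f$, let all $d+1$ features be independent signs with mean $\varepsilon f$. Sending the features gives an aggregate $y$ at the center with
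$$V(y)\ge\frac{\varepsilon^2}{\varepsilon^2+1/(d+1)+1/\lambda}.$$
At rate $\lambda'$, the posterior mean of $f$ given the trace is $\tanh(\operatorname{artanh}(\varepsilon)\,\Sigma)$, where $\Sigma$ is the sum of the surviving signs. Their expected number is $\lambda'$, so $V(T)=\lambda'\varepsilon^2+O_d(\varepsilon^4)$. Choosing $d$ large and then $\varepsilon$ small gives $V(y)>V(T)$.

**Part 2.** The leaves carry independent uniform signs, and the center has feature $0$. The trace is informative about the parity exactly when all leaf messages survive, so $m_1=d\log(d+1)$.

Sending the features gives $y=z+\xi$ with $z=\sum_uX_u/(d+1)$. The monic Hermite polynomials satisfy
$$H_d(z+\xi)=\sum_i\binom diz^{d-i}H_i(\xi),\qquad\mathbb E[H_i(\xi)H_j(\xi)]=i!\,\mathbf 1[i=j].$$
Hence $\mathbb E[fH_d(y)]=\mathbb E[fz^d]=d!/(d+1)^d$, and $\mathbb EH_d(y)^2\le4^dd!$. By (2),
$$D_1\le2d\log(d+1)-\log d!+d\log4=m_1+O(d).$$

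**Part 3.** A *block* is a complete binary tree with $K=2^k$ leaves, together with a perfect matching of the leaves in which each edge is subdivided once. The subdividing nodes have feature $1$, and all other nodes have feature $0$.

The tree has $2^{K-1}$ automorphisms, so there are at least $(K-1)!!/2^{K-1}$ non-isomorphic rooted blocks. Choose $2^b$ of them, with $b=\Omega(K\log K)$, and index them by $\mathbb F_2^b$. For independent uniform $x,x'$, join a new target $v$, with feature $0$, to the roots of the blocks $x$ and $x'$. Put
$$f=(-1)^{\langle x,x'\rangle},\qquad L=k+2.$$
All degrees are $2$ or $3$, and the graph has fewer than $6K$ edges.

*The test.* Consider the event that the trace has $K$ nodes with feature $1$ in layer $0$, each with two outgoing edges. These nodes are at distance exactly $L$ from $v$. On this event, their paths to the root therefore form a copy of the whole graph, and the trace determines $f$. The event occurs if one specified message survives along each edge of the graph. It thus has probability at least $4^{-6K}$, and $m_1=O(K)$.

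*The networks.* Fix a Gaussian MPNN of SNR $1$. Let $a^l$ and $a'^l$ be the messages that the two blocks send to $v$ in layer $l$. Write $\xi_v^l=(\zeta^l+\zeta'^l)/\sqrt2$ with independent standard Gaussian vectors, and put
$$z^l=\tfrac{\sqrt2}{3}a^l+\zeta^l,\qquad z'^l=\tfrac{\sqrt2}{3}a'^l+\zeta'^l.$$
Condition on all coins and noise other than $\zeta,\zeta'$. These are independent of $(x,x')$. The states of $v$ are now functions of the transcript $\mathbf z=(z^l,z'^l)_{l\le L}$. Moreover, $a^l$ is a function of $x$ and the earlier transcript, and $a'^l$ is a function of $x'$ and the earlier transcript.

With respect to the standard Gaussian measure $\gamma$, the transcript therefore has density $\alpha_x(\mathbf z)\,\alpha'_{x'}(\mathbf z)$, where
$$\alpha_x=\prod_l\exp\big(\langle\mu^l,z^l\rangle-\|\mu^l\|^2/2\big),\qquad\mu^l=\tfrac{\sqrt2}{3}a^l,$$
and $\alpha'_{x'}$ is defined likewise. Since $\|\mu^l\|\le1$, integrating from the last layer to the first gives $\int\alpha_x^2\,d\gamma\le e^L$. The same holds for $\alpha'_{x'}$.

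The matrix with entries $(-1)^{\langle x,x'\rangle}$ has operator norm $2^{b/2}$. By Cauchy–Schwarz,
$$\mathbb E\big|\mathbb E[f\mid\mathbf z]\big|=4^{-b}\!\int\Big|\sum_{x,x'}(-1)^{\langle x,x'\rangle}\alpha_x\alpha'_{x'}\Big|\,d\gamma\le4^{-b}\,2^{b/2}\,2^be^L=2^{-b/2}e^L.$$
This holds for every value of the conditioned randomness. Since $|f|\le1$, it also bounds $V(h_v^L)$. Hence $D_1\ge\frac b2\log2-L=\Omega(K\log K)$. ∎

## E Proofs for §5

**Theorem 11.** Take $\psi$ from Theorem 5. For a fixed survival outcome $Z$, the value $\psi(T)$ is a function $\psi_Z(X)$ of the features on $R$ alone. Thus $(\psi_Z)_S=0$ unless $S\subseteq R$. Since $Z$ is independent of $X$ and $F=\mathbb E_Z\psi_Z$,
$$F_S=\mathbb E_Z\big[\mathbf 1[S\subseteq R]\,(\psi_Z)_S\big].$$
Cauchy–Schwarz gives $\mathbb E[F_S^2]\le\mathbb P[S\subseteq R]\ \mathbb E[(\psi_Z)_S^2]$. Divide by the probability and sum over $S$. By orthogonality, the sum is at most $\mathbb E\psi(T)^2\le\mathbb EM^2$. ∎

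**Corollary 12.** Let $\psi$ return $f$ when the color determines it, and $0$ otherwise. Then $f\,\mathbb E\psi(T)\ge e^{-\mu}$ on every input. As in Appendix C.2, Theorem 7 gives a random network of SNR $1$ with $f\,\mathbb EM\ge e^{-\mu}/2$ and $|M|\le A=(qs)^{Cs}$.

Run $N=\lceil400A^2e^{2\mu}\rceil$ independent copies. Concatenating their messages and dividing by $\sqrt N$ implements them within one Gaussian MPNN of SNR $N$. By Chebyshev's inequality, the sign of the average output is correct with probability at least $0.99$ on each input. For a given input distribution, some fixed choice of the copies is at least as accurate. Since $\mu\le s$, enlarging $C$ gives $N\le(qs)^{Cs}$. ∎

**Proposition 13.** If $u\in R$, both the color and the trace reveal $f$. Otherwise they carry no information about it. Hence
$$e^{-m_1}=e^{-\mathrm{MPC}}=\mathbb P[u\in R]\le(I^L)_{vu},$$
where the last step is the union bound over walks from [1]. Theorem 9 gives $m_1\le D_1$.

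For the upper bound, use width one. Start from $h^0=X$, send the state, and update by $h_w^l=\operatorname{sign}(y_w^l)$. On $[-1,1]$, the function $z\mapsto\mathbb E\operatorname{sign}(z+\xi)$ has derivative at least $c=\sqrt{2/(\pi e)}$.

Run the network for $X_u=1$ and for $X_u=-1$ with the same noise. By monotonicity, every state of the first run is at least the corresponding state of the second. Let $\delta_w^l$ be half of their expected difference. Then $\delta^0$ is the indicator of $u$, and $\delta^l\ge cI\delta^{l-1}$ coordinatewise. Therefore
$$\mathbb E[fh_v^L]=\delta_v^L\ge c^L(I^L)_{vu}\ge c^Le^{-\mathrm{MPC}}.$$
Apply (2), and note that $-2\log c<3/2$. ∎

**Proposition 14.** On $G_-$, the trace has the same law as on the infinite $r$-regular tree, which is also the universal cover of the target's component in $G_+$.

Consider a rooted set $S$ of messages in $G_+$ that does not use every edge of the cycle. The edges it uses form a tree containing $v$. Hence $S$ lifts to an isomorphic rooted set in the cover, and distinct sets have distinct lifts. With $p=1/(r+1)$, both $S$ and its lift occur as the edge set of the trace with probability $p^{|S|}(1-p)^{|\partial S|}$.

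The total variation distance between the two trace laws $P_+$ and $P_-$ is thus at most the probability that the trace in $G_+$ uses all $k$ cycle edges. Each edge carries $2L$ messages, and distinct edges carry independent ones. This probability is therefore at most $(2L/(r+1))^k$. Finally,
$$V(T)=\sum_t\frac{(P_+(t)-P_-(t))^2}{2(P_+(t)+P_-(t))}\le\frac12\sum_t|P_+(t)-P_-(t)|,$$
and Corollary 6 applies. ∎
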